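# Regularity radius: How far total positivity can be relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularity radius is the entrywise distance from a square matrix to the set of singular matrices. It is NP-hard to compute, but Hartman and Hladík gave a closed formula for totally positive matrices. We determine how much of this assumption can be dropped. Suppose only that a nonsingular $n\times n$ matrix has no two minors of order $n-k$ with opposite signs. We prove that, for every radius matrix, it suffices to examine $\sum_{j<k}\binom{n-1}{j}$ explicitly given orthants. Regularity is therefore decidable in polynomial time for each fixed $k$. This follows from a more general theorem whose extreme cases are the known closed formulas and the formula of Poljak and Rohn. We then prove lower bounds, which hold even when all minors of orders $1,\dots,n-k$ are positive. None of the orthants can be omitted. Computing the radius is W[1]-hard in the parameter $k$, and it is NP-hard for $k\le n^c$, for every fixed $c>0$. Both hardness results hold for symmetric positive definite matrices with the all-ones radius matrix.

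**AMS** 15A60, 15B48, 65G40, 68Q17.

## 1 Introduction

When the entries of a matrix are known only approximately, one needs to know how large an error its nonsingularity can survive. Let $A,\Delta\in\mathbb R^{n\times n}$ with $\Delta\ge0$; inequalities and absolute values are meant entrywise. The *regularity radius* of $A$ with respect to the *radius matrix* $\Delta$ is

$$\mathrm r(A,\Delta)=\min\{\delta\ge0 : A-E\text{ is singular for some }|E|\le\delta\Delta\},$$

where $\min\emptyset=\infty$. We write $\mathrm r(A)=\mathrm r(A,ee^T)$, with $e$ the all-ones vector.

Let $D_y$ be the diagonal matrix with diagonal $y$. Let $\rho_0$ denote the largest modulus of a real eigenvalue, or zero if there is none. For nonsingular $A$, Poljak and Rohn [15] proved

$$\mathrm r(A,\Delta)=\frac1{\max_{y,z\in\{\pm1\}^n}\rho_0(A^{-1}D_y\Delta D_z)},\qquad \mathrm r(A)=\frac1{\|A^{-1}\|_{\infty,1}},\tag{1}$$

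where $\|B\|_{\infty,1}=\max_{y\in\{\pm1\}^n}\|By\|_1$. They also showed that computing $\mathrm r(A)$ is NP-hard. According to Rohn [17], it remains so for nonnegative symmetric positive definite matrices.

We use two further characterizations, both found in [16]. For nonsingular $A$ and $\delta\geq 0$, each of the following is equivalent to $\mathrm r(A,\Delta)\le\delta$:

$$|Ax|\le\delta\Delta|x|\quad\text{for some }x\ne0,\tag{2}$$

$$\det(I-\delta A^{-1}D_y\Delta D_z)\le0\quad\text{for some }y,z\in\{\pm1\}^n.\tag{3}$$

For general matrices one usually settles for bounds. With $\rho$ the spectral radius,

$$\frac1{\rho(|A^{-1}|\Delta)}\le \mathrm r(A,\Delta)\le\frac n{\rho(|A^{-1}|\Delta)}.\tag{4}$$

Rump [19] obtained the upper bound up to a constant factor, and Zhang [20] removed that factor.

Exact values are available for special classes. Rump [18] showed that the lower bound in (4) is attained if $A^{-1}\ge0$. Hartman and Hladík [9] treated *totally positive* matrices, that is, matrices with all minors positive. With $s=(1,-1,1,\dots)^T$, they obtained

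$$\mathrm r(A)=\frac1{s^TA^{-1}s},\qquad \mathrm r(A,\Delta)=\frac1{\rho(D_sA^{-1}D_s\Delta)}.\tag{5}$$

These formulas rest on the condition that $D_zA^{-1}D_y\ge0$ for some sign vectors $y,z$; see also the survey [11]. The authors of [9] pointed out that P-matrices contain both easy and hard instances, and they asked for a subclass that is as hard as the general case.

A natural scale connects the easy and the hard instances. A matrix is $\mathrm{TP}_j$ if all its minors of order at most $j$ are positive. The case $j=n$ is covered by (5), whereas the hardness result of [17] prescribes the signs only of the entries and the principal minors. Already for $\mathrm{TP}_{n-2}$ matrices the inverse can lose its checkerboard pattern, and we know of no earlier result on their regularity radius.

Several related results are known. Ben-Avraham, Sharon, Zarai and Margaliot [3] and Alseidi, Margaliot and Garloff [2] studied matrices whose minors of a single order have one sign. They described how these matrices act on sign changes and what their eigenvectors look like. Ferrez, Fukuda and Liebling [8] maximized a positive semidefinite form of fixed rank over sign vectors in polynomial time. Das et al. [5] and Dewasurendra and Jayawardhana [6], among others, recently proved that problem W[1]-hard in the rank. Our algorithm makes no assumption of low rank. Our hard instances must satisfy positivity conditions on minors, which are not part of those hardness results.

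### 1.1 Structure of the paper

For $1\le k\le n$ put

$$\nu(n,k)=\sum_{j=0}^{k-1}\binom{n-1}{j}\le n^{k-1},$$

$$Z_k=\{z\in\{\pm1\}^n : z_i=z_{i+1}\text{ for at most }k-1\text{ indices }i\}.$$

Thus $|Z_k|=2\nu(n,k)$ and $Z_1=\{\pm s\}$.

Section 2 extends (5). If $A$ is nonsingular and its minors of order $n-k$ are all nonnegative or all nonpositive, then $y$ and $z$ in (1) can be restricted to $Z_k$, for every $\Delta$ (Corollary 2.6). This is a special case of Theorem 2.4, whose key step is a topological degree argument.

Section 3 shows, with no complexity assumption, that the restriction is exact. For each pair $y,z\in Z_k$, some nonsingular $\mathrm{TP}_{n-k}$ matrix $A$ has $A-\mathrm r(A)yz^T$ as its only nearest singular matrix (Theorem 3.2).

Section 4 concerns arbitrary algorithms. For symmetric positive definite $\mathrm{TP}_{n-k}$ matrices, deciding $\mathrm r(A)\le\delta$ is W[1]-hard in $k$, and NP-hard for $k\le n^c$ with any fixed $c>0$ (Theorem 4.2). For $\mathrm{TP}_{n-k}$ matrices with a general radius matrix, the problem contains the maximum-weight $(k-2)$-clique problem (Theorem 4.3).

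In statements about complexity, all data are rational and written in binary. We put $[n]=\{1,\dots,n\}$. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{I,J}$, and $M_I$ consists of the whole rows indexed by $I$.

## 2 Matrices with sign-structured minors

### 2.1 Sign frames

Let $1\le k\le n$. A matrix $V\in\mathbb R^{n\times k}$ is *uniform* if all its minors of order $k$ are nonzero. For such a matrix define

$$\mathcal T(V)=\{z\in\{\pm1\}^n : D_zV\xi>0\text{ for some }\xi\in\mathbb R^k\},$$

$$\mathcal K(V)=\{x\in\mathbb R^n : D_zx\ge0\text{ for some }z\in\mathcal T(V)\}.$$

The members of $\mathcal T(V)$ are called *topes*. There are exactly $2\nu(n,k)$ of them [4]. The set $\mathcal K(V)$ is a finite union of closed orthants.

The topes depend only on the signs of the maximal minors of $V$. Indeed, by the theorems of Gordan and Carathéodory, $z\notin\mathcal T(V)$ if and only if some $k+1$ rows of $D_zV$ have a linear dependence with positive coefficients. Cramer's rule expresses these coefficients by maximal minors.

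**Definition 2.1.** A *sign frame of order $k$* for a nonsingular matrix $A$ is a pair $(V,W)$ of uniform $n\times k$ matrices such that

$$\det V_I\cdot\det (A^{-1})_{I,J}\cdot\det W_J\ge0\qquad\text{whenever }|I|=|J|=k.$$

A frame of order $1$ exists precisely when $D_zA^{-1}D_y\ge0$ for some sign vectors $y,z$. Every nonsingular matrix has a frame of order $n$.

Suppose that the minors of order $k$ of $A^{-1}$ are nonzero and that their signs form a matrix of rank one. Then a frame of order $k$ can be read off directly. Let $V$ and $W$ consist of the first $k$ columns of $A^{-1}$ and of its transpose, respectively, and negate one column of $W$ if necessary.

Part (a) of the next lemma is an analogue, for general frames, of the variation diminishing property in [3].

**Lemma 2.2.** *Let $(V,W)$ be a sign frame for $A$, and put $B=A^{-1}$.*

*(a) If $u\in\mathcal K(W)$, then $Bu\in\mathcal K(V)$.*

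*(b) If $x\in\mathcal K(V)$ and $x\ne0$, then $V^Tx\ne0$.*

*Proof.* (a) Since $\mathcal K(V)$ is closed, we may assume that $u$ has no zero entry. Then $u=DW\xi$ for some $\xi$ and some diagonal matrix $D$ with positive diagonal. For $V'=BDW$, the Cauchy–Binet formula gives

$$\det V'_I=\sum_{|J|=k}\det B_{I,J}\,\det D_{J,J}\,\det W_J.$$

Every nonzero term has the sign of $\det V_I$. Some term is nonzero, because the rows of $B$ are independent. Hence $V'$ is uniform and $\mathcal T(V')=\mathcal T(V)$. The vector $Bu=V'\xi$ is a limit of vectors $V'\xi'$ without zero entries, so it lies in $\mathcal K(V)$.

(b) Choose $z$ and $\xi$ with $D_zx\ge0$ and $D_zV\xi>0$. Then $\xi^TV^Tx>0$. ∎

### 2.2 Dominating vectors

The next lemma is the main tool. It replaces any vector in a box by one from $\mathcal K(W)$ whose image is at least as large in every coordinate. It is modeled on the extremal property of perfect splines in optimal recovery [14], and on the use of antipodal maps in the Hobby–Rice theorem [12]. Unlike those results, it needs no ordering of the coordinates.

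**Lemma 2.3.** *Let $(V,W)$ be a sign frame for $A$, put $B=A^{-1}$, and let $|u|\le b$. Then there is $u^*\in\mathcal K(W)$ such that*

$$|u^*|\le b\qquad\text{and}\qquad|Bu^*|\ge|Bu|.$$

*Proof.* We may assume $|u|<b$. The general case follows by using $b+\varepsilon e$ and taking a limit point as $\varepsilon\to0$. Let $k$ be the order of the frame. Define a continuous odd map $c:\mathbb R^k\to\mathbb R^n$ by

$$c(\xi)_j=\max\{-b_j,\min\{b_j,(W\xi)_j\}\}.$$

We first claim that, for all sufficiently large $R$,

$$c(\xi)+tu\in\mathcal K(W)\setminus\{0\}\qquad\text{whenever }\|\xi\|_2=R,\ 0\le t\le1.\tag{6}$$

Otherwise there are counterexamples $(\xi_l,t_l)$ with $\|\xi_l\|_2\to\infty$ and $\xi_l/\|\xi_l\|_2\to\bar\xi$. Let $F=\{j:(W\bar\xi)_j=0\}$. Since $W$ is uniform, $|F|\le k-1$ and the rows of $W_F$ are independent.

Fix a large $l$ and put $w=c(\xi_l)+t_lu$. For $j\notin F$ we have $c(\xi_l)_j=b_j\operatorname{sgn}(W\bar\xi)_j$. Thus $w_j$ is nonzero and has the sign of $(W\bar\xi)_j$; in particular $w\ne0$. Choose $\zeta$ such that, for $j\in F$, the entry $(W\zeta)_j$ equals $1$ if $w_j\ge0$ and $-1$ otherwise. For small $\varepsilon>0$, the tope $y=\operatorname{sgn}W(\bar\xi+\varepsilon\zeta)$ satisfies $D_yw\ge0$. This contradiction proves (6).

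Let $S\subset\mathbb R^k$ be a sphere on which (6) holds. Put $x=Bu$ and $p(\xi)=Bc(\xi)$. Every $c(\xi)$ with $\xi\in S$ belongs to $\mathcal K(W)$ and satisfies $|c(\xi)|\le b$. It remains to find $\xi\in S$ with $|p(\xi)|\ge|x|$.

Suppose there is none. Then the map $h:S\to\mathbb R^n$ given by

$$h(\xi)_i=\operatorname{sgn}(x_i)\max\{0,\ |x_i|-|p(\xi)_i|\}$$

is continuous, even and nowhere zero. Consider the path made of two segments,

$$p(\xi)\ \longrightarrow\ p(\xi)+x\ \longrightarrow\ h(\xi).$$

The first segment lies in $\mathcal K(V)\setminus\{0\}$ by (6), Lemma 2.2(a) and the nonsingularity of $B$.

Whenever $h(\xi)_i\ne0$, the entry $p(\xi)_i+x_i$ is nonzero and has the same sign. So every closed orthant containing $p(\xi)+x$ also contains $h(\xi)$. Both vectors are nonzero, and hence the second segment also lies in $\mathcal K(V)\setminus\{0\}$.

By Lemma 2.2(b), multiplying these paths by $V^T$ gives a homotopy of maps $S\to\mathbb R^k\setminus\{0\}$ from the odd map $V^Tp$ to the even map $V^Th$. For $k=1$ this is impossible, since the first map takes both signs and the second only one.

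For $k\ge2$, normalize both maps to take values in the unit sphere. An odd map has odd degree by Borsuk's theorem [10, Proposition 2B.6]. An even map has even degree: after a smooth even approximation, the preimages of a regular value come in antipodal pairs. Homotopic maps have equal degrees, so we again have a contradiction. ∎

### 2.3 A formula for the radius

**Theorem 2.4.** *Let $(V,W)$ be a sign frame for a nonsingular matrix $A$, and let $\Delta\ge0$.*

*(a) For $\delta\ge0$, we have $\mathrm r(A,\Delta)\le\delta$ if and only if, for some $z\in\mathcal T(V)$, the linear system*

$$-\delta\Delta D_zx\le Ax\le\delta\Delta D_zx,\qquad D_zx\ge0,\qquad z^Tx=1\tag{7}$$

*is feasible.*

*(b) If $r=\mathrm r(A,\Delta)$ is finite, then $A-rD_y\Delta D_z$ is singular for some $y\in\mathcal T(W)$ and $z\in\mathcal T(V)$. In all cases,*

$$\mathrm r(A,\Delta)=\frac1{\max_{y\in\mathcal T(W),\,z\in\mathcal T(V)}\rho_0(A^{-1}D_y\Delta D_z)},\qquad \mathrm r(A)=\frac1{\max_{y\in\mathcal T(W)}\|A^{-1}y\|_1}.\tag{8}$$

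*Proof.* (a) A solution of (7) satisfies (2). Conversely, let $x$ satisfy (2). Apply Lemma 2.3 to $u=Ax$ and $b=\delta\Delta|x|$, and put $x^*=A^{-1}u^*$. Then $|x^*|\ge|x|$, so $x^*\ne0$ and

$$|Ax^*|\le\delta\Delta|x|\le\delta\Delta|x^*|.$$

By Lemma 2.2(a), $D_zx^*\ge0$ for some $z\in\mathcal T(V)$. A positive multiple of $x^*$ solves (7).

(b) Run this argument with $\delta=r>0$, and choose $y\in\mathcal T(W)$ with $D_yu^*\ge0$. Put $t_j=u^*_j/(r\Delta|x^*|)_j$, with $t_j=0$ if the denominator vanishes. Then $t\in[-1,1]^n$, $D_yt\ge0$, and $(A-rD_t\Delta D_z)x^*=0$.

The function

$$f(\tau)=\det(I-rA^{-1}D_\tau\Delta D_z)$$

is affine in each $\tau_j$. By the definition of $r$, it has no zero in the open cube $(-1,1)^n$. Since $f(0)=1$, it is nonnegative on the closed cube. Moreover, $f(t)=0$.

If $|t_j|=1$, then $t_j=y_j$. If $|t_j|<1$, then $f$, as a function of $\tau_j$ alone, is nonnegative and affine on $[-1,1]$ with an interior zero. It therefore vanishes identically, and we may replace $t_j$ by $y_j$. Treating the coordinates in turn gives $f(y)=0$.

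Thus $1/r$ is an eigenvalue of $A^{-1}D_y\Delta D_z$, and the first formula in (8) follows from (1). If $r=\infty$, all terms of the maximum in (1) vanish, and the formula holds as well. The second formula follows from the first and from

$$\rho_0(A^{-1}yz^T)=|z^TA^{-1}y|\le\|A^{-1}y\|_1\le\|A^{-1}\|_{\infty,1}.\qquad∎$$

For a frame of order $1$, formula (8) becomes $1/\rho(|A^{-1}|\Delta)$. For a frame of order $n$, it is (1).

**Corollary 2.5.** *Given $A$, a sign frame of order $k$ for $A$, $\Delta\ge0$ and $\delta\geq 0$, one can decide whether $\mathrm r(A,\Delta)\le\delta$ in time $\nu(n,k)L^{O(1)}$, where $L$ is the input size. The value $\mathrm r(A)$ can be computed exactly within the same bound.*

*Proof.* List the topes by extending sign vectors one coordinate at a time, testing each extension by linear programming. Every feasible prefix extends to a tope, so $O(n\,\nu(n,k))$ tests suffice. Then use (7) or (8). ∎

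### 2.4 Minors of one order having the same sign

Recall Jacobi's identity, in which $\sum I$ is the sum of the elements of $I$ and $I^c=[n]\setminus I$:

$$\det(A^{-1})_{I,J}=(-1)^{\sum I+\sum J}\,\frac{\det A_{J^c,I^c}}{\det A}.\tag{9}$$

Let $V_0=(i^{j-1})$ be the $n\times k$ Vandermonde matrix. Its maximal minors are positive. Its column space consists of the value vectors of polynomials of degree less than $k$. Hence its topes are the sign vectors with at most $k-1$ sign changes, and $\mathcal T(D_sV_0)=Z_k$.

**Corollary 2.6.** *Let $1\le k<n$. Let $A$ be nonsingular, with its minors of order $n-k$ all nonnegative or all nonpositive. Then Theorem 2.4 holds with $\mathcal T(V)=\mathcal T(W)=Z_k$. For any $\Delta\ge0$, the inequality $\mathrm r(A,\Delta)\le\delta$ is decided by $\nu(n,k)$ linear programs, and hence in polynomial time for fixed $k$.*

*Proof.* Take $V=W=D_sV_0$. By (9), all nonzero products in Definition 2.1 have the same sign. If that sign is negative, negate one column of $W$; this does not change its topes. Finally, the systems (7) for $z$ and $-z$ are equivalent. ∎

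The closed formula itself does not survive the step from $k=1$ to $k=2$.

**Example 2.7.** We use the cyclic bidiagonal example of Rump [19]. Let $n\ge3$. Let $A$ have ones on the diagonal and the superdiagonal, the entry $(-1)^{n-1}$ in position $(n,1)$, and zeros elsewhere. Then $\det A=2$. The matrix $2D_sA^{-1}D_s$ has entries $1$ on and above the diagonal and $-1$ below it.

In any two rows of the latter matrix, the columns are copies of $(-1,-1)^T$, $(1,-1)^T$ and $(1,1)^T$, in this order. Its minors of order $2$ are therefore nonnegative. By (9), so are the minors of order $n-2$ of $A$.

Take $\Delta=|A|$. Every matrix with the sign pattern of $A$ has a determinant that is a sum of two positive terms, so $\mathrm r(A,\Delta)=1$. On the other hand, $|A^{-1}|\Delta=ee^T$ has spectral radius $n$. Thus $1/\rho(|A^{-1}|\Delta)$ is wrong by the factor $n$, the largest that (4) allows.

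The matrix in this example is not $\mathrm{TP}_{n-2}$, which leaves the following problem.

**Question 2.8.** Is $\mathrm r(A,\Delta)\,\rho(|A^{-1}|\Delta)$ bounded by a function of $k$ alone, over all nonsingular $\mathrm{TP}_{n-k}$ matrices $A$ and all $\Delta>0$?

## 3 Necessity of all sign vectors

### 3.1 Constructing matrices with many positive minors

All our lower bounds start from a matrix of rank $k$ and turn it into a $\mathrm{TP}_{n-k}$ matrix with nearly the prescribed inverse. We need two facts.

The first is a theorem of Gantmacher and Krein; see [13, Theorem 1.1]. Call $U\in\mathbb R^{n\times k}$ *admissible* if it has rank $k$ and every vector $U\xi$ has at most $k-1$ sign changes, zeros being ignored. The theorem says that the nonzero maximal minors of an admissible matrix all have the same sign.

The second is an elementary estimate.

**(∗)** Consider a square matrix of order at most $n$ whose entries are integer polynomials in $t$. Suppose that the absolute values of the coefficients of each entry sum to at most $C\ge1$. If the determinant is not identically zero, it has the sign of its lowest nonzero coefficient for $0<t<1/(n!\,C^n)$.

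Indeed, that coefficient has modulus at least $1$, and the moduli of all coefficients sum to at most $n!\,C^n$.

**Lemma 3.1.** *Let $1\le k<n$, let $U\in\mathbb Q^{n\times k}$ be admissible, let $Q\in\mathbb Q^{k\times k}$ be nonsingular, and let $\varepsilon>0$ be rational. In time polynomial in the size of these data, one can compute a nonsingular rational $\mathrm{TP}_{n-k}$ matrix $A$ with*

$$|D_sA^{-1}D_s-UQU^T|\le\varepsilon ee^T.$$

*If $Q$ is symmetric positive definite, so is $A$.*

*Proof.* For $0<q<1$, let $G=(q^{(i-j)^2})_{i,j=1}^n$. This matrix is totally positive, since it is a positive diagonal scaling of the Vandermonde matrix with the increasing positive nodes $q^{-2i}$. By the Cauchy–Binet formula it has the following property. If $X$ has full column rank and its nonzero maximal minors have one sign, then all maximal minors of $GX$ are nonzero and have that sign. This applies in particular to $X=U$.

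With $e_i$ denoting unit vectors, put

$$X=(\,GU\mid e_n\mid e_{n-1}\mid\dots\mid e_{k+1}\,),\qquad P=GX.$$

Fix $j\ge k$. A maximal minor of the first $j$ columns of $X$ vanishes unless it uses the last $j-k$ rows. If it uses them, it equals a maximal minor of $GU$ times a sign depending only on $j$. Hence the minors $\det P_{I,[j]}$ with $|I|=j$ are nonzero and of one sign. In particular, $P$ is nonsingular.

Define

$$B(t)=P\,\operatorname{diag}(Q,t,t^2,\dots,t^{n-k})\,P^T.$$

Expand a minor of order $j\ge k$ by the Cauchy–Binet formula. A nonzero minor of the middle factor uses the same indices greater than $k$ in its rows and its columns, and it uses at least $j-k$ of them. The lowest power of $t$ therefore arises only when both index sets equal $[j]$. So the lowest term of $\det B(t)_{I,J}$ is

$$\det Q\cdot\det P_{I,[j]}\cdot\det P_{J,[j]}\cdot t^{1+2+\dots+(j-k)},$$

and its coefficient has the sign of $\det Q$.

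We now choose the parameters. We have $B(0)=G^2UQU^TG^2$ and $|G-I|\le q\,ee^T$. Thus a negative power of two $q$ of polynomial size brings $B(0)$ within $\varepsilon/2$ of $UQU^T$ in every entry. The coefficients of the entries of $B(t)$ then have polynomial size. Clear their denominators and apply (∗). This yields a rational $t>0$ of polynomial size for which all minors of $B(t)$ of order at least $k$ have the sign of $\det Q$. We also take $t$ small enough that $|B(t)-B(0)|\le\frac\varepsilon2ee^T$.

Put $A=D_sB(t)^{-1}D_s$. By (9), for $|I|=|J|\le n-k$,

$$\det A_{I,J}=\frac{\det B(t)_{J^c,I^c}}{\det B(t)}>0.$$

If $Q$ is symmetric positive definite, so are $B(t)$ and $A$. ∎

### 3.2 Unique nearest singular matrices

**Theorem 3.2.** *Let $1\le k<n$ and $y,z\in Z_k$. There is a nonsingular rational $\mathrm{TP}_{n-k}$ matrix $A$ whose only nearest singular matrix in the maximum norm is $A-\mathrm r(A)yz^T$. Moreover, for $\Delta=ee^T$ and $\delta=\mathrm r(A)$, every solution of (2) has the sign vector $z$ or $-z$.*

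*Proof.* Choose rational $\xi,\eta\in\mathbb R^k$ such that $a=D_sV_0\xi$ has sign vector $z$ and $b=D_sV_0\eta$ has sign vector $y$. The matrix $V_0$ is admissible, and $Q=\xi\eta^T+\tau I$ is nonsingular for small $\tau>0$. Lemma 3.1 therefore gives $\mathrm{TP}_{n-k}$ matrices $A$ with $B=A^{-1}$ arbitrarily close to $ab^T$.

Among sign vectors $u$, the quantity $\|ab^Tu\|_1=\|a\|_1|b^Tu|$ is maximized only by $\pm y$. Also $D_zab^Ty>0$. Both properties persist under small perturbations. We may thus assume that $\pm y$ are the only sign vectors maximizing $\|Bu\|_1$, and that $D_zBy>0$.

By convexity, a maximizer of $\|Bu\|_1$ over $[-1,1]^n$ is a convex combination of maximizing vertices. It is therefore a multiple of $y$, and so it equals $\pm y$.

Put $r=\mathrm r(A)=1/\|B\|_{\infty,1}$. Let $x$ solve (2) with $\Delta=ee^T$ and $\delta=r$, and scale it so that $\|x\|_1=1$. Then $u=Ax/r$ lies in $[-1,1]^n$ and $\|Bu\|_1=1/r$. Hence $u=\pm y$ and $x=\pm rBy$, which proves the second assertion.

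Finally, let $A-E$ be singular with $|E|\le r\,ee^T$. Its nonzero kernel vectors solve (2), so $x=rBy$ is one of them. Thus $Ex=ry$, where $\|x\|_1=1$ and $D_zx>0$. Equality holds in each of the estimates $|(Ex)_i|\le r\|x\|_1$, and this forces $E=ryz^T$. ∎

Consequently, any list of perturbation directions that yields a nearest singular matrix for every nonsingular $\mathrm{TP}_{n-k}$ matrix must contain all $2\nu(n,k)^2$ matrices $yz^T$ with $y,z\in Z_k$. By Corollary 2.6, these matrices suffice. Likewise, none of the $\nu(n,k)$ linear programs can be left out.

## 4 Hardness of computing the radius

### 4.1 Encoding independent choices

As in the reduction of Das et al. [5], each choice is represented by a vertex of a planar polygon. Our polygons are inscribed in parabolas with a common axis. Their generators can be ordered to form an admissible matrix, and each choice costs only one dimension.

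Let $m\ge2$. For $a\in[m]$, let $S_a=\{\sigma_{a,0}<\dots<\sigma_{a,N_a}\}$ be a set of integers with $N_a\ge2$ and $\sigma_{a,N_a}=-\sigma_{a,0}=M_a$. Put $k=m+2$, and denote the unit vectors of $\mathbb R^k$ by $f_*,f_0,f_1,\dots,f_m$. All sums over $a$ run from $1$ to $m$. Define

$$\pi_a(\sigma)=(M_a^2-\sigma^2)f_0+\sigma f_a,$$

and, for $i\in[N_a]$,

$$g_{a,i}=\frac{\pi_a(\sigma_{a,i})-\pi_a(\sigma_{a,i-1})}2=\frac{\sigma_{a,i}-\sigma_{a,i-1}}2\Big(f_a-(\sigma_{a,i}+\sigma_{a,i-1})f_0\Big).$$

Since $\pi_a(-M_a)=-\pi_a(M_a)$, telescoping gives

$$\sum_{i\le t}g_{a,i}-\sum_{i>t}g_{a,i}=\pi_a(\sigma_{a,t}),\qquad 0\le t\le N_a.\tag{10}$$

The first row of the matrix $U$ is $f_*^T$. It is followed by blocks $1,\dots,m$, where block $a$ consists of the rows $g_{a,i}^T$. These are listed with $i$ increasing for odd $a$ and decreasing for even $a$. Any number of zero rows may be appended. The number $n$ of rows satisfies $n\ge2m+1>k$.

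**Lemma 4.1.** *The matrix $U$ is admissible. For every even convex function $F$ on $\mathbb R^k$,*

$$\max_{z\in\{\pm1\}^n}F(U^Tz)=\max_{\kappa_a=\pm1,\ \sigma_a\in S_a}F\Big(f_*+\sum_a\kappa_a\pi_a(\sigma_a)\Big).$$

*Proof.* The rows of block $a$ span the plane of $f_0$ and $f_a$, so $U$ has rank $k$.

Consider $U\xi$. After negating $\xi$ if necessary, $\xi_0\ge0$, and then the sign of $g_{a,i}^T\xi$ is nonincreasing in $i$. So in odd blocks the positive entries precede the negative ones, and in even blocks the negative entries precede the positive ones. The blocks together have at most $m$ sign changes, and the first row adds at most one. This proves admissibility.

The maximum on the left is attained at a vertex of the polytope $U^T[-1,1]^n$. Each vertex has the form $U^T\operatorname{sgn}(U\xi)$ for a generic $\xi$, and this sign pattern changes at most once inside each block. By (10), the vertex equals $\pm f_*+\sum_a\kappa_a\pi_a(\sigma_a)$ for some $\kappa_a$ and $\sigma_a$. Conversely, (10) shows that every such point equals $U^Tz$ for a sign vector $z$. As $F$ is even, the coefficient of $f_*$ may be taken positive. ∎

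### 4.2 Positive definite matrices

**Theorem 4.2.** *Consider the problem of deciding whether $\mathrm r(A)\le\delta$, given $k$, a rational $\delta$, and a rational symmetric positive definite $\mathrm{TP}_{n-k}$ matrix $A$ of order $n$.*

*(a) The problem is W[1]-hard with respect to $k$.*

*(b) For every fixed $c>0$, it is NP-hard on instances with $k\le n^c$.*

*Proof.* We reduce from the following zero-sum problem. Given nonempty finite sets of integers $S_1,\dots,S_m$, are there $\sigma_a\in S_a$ with $\sum_a\sigma_a=0$? It is NP-hard, because the case $S_a=\{\pm w_a\}$ is PARTITION.

It is also W[1]-hard with respect to $m$ (cf. [7]); we recall the standard reduction. To find a clique of size $\ell$ in a graph on $[p]$, assign distinct powers $\beta_{ab}$ of $p$ to the ordered pairs $a\ne b$ in $[\ell]$. For each $a$ take the set $\{v\sum_{b\ne a}\beta_{ab}:v\in[p]\}$. For each $a<b$ take the set $\{-v\beta_{ab}-w\beta_{ba}: v,w\text{ adjacent}\}$. In any resulting sum, each $\beta_{ab}$ has a coefficient of modulus less than $p$. The sum therefore vanishes exactly when the chosen edges join the chosen vertices.

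Now let an instance with $m\ge2$ be given. Put $M_0=1+\sum_a\max_{\sigma\in S_a}|\sigma|$ and $M_a=2^aM_0$, and add $\pm M_a$ to $S_a$. This creates no new zero sum, because the largest added element in a sum would outweigh all other terms. Form $U$ as in Section 4.1, and put

$$\Gamma=\sum_aM_a^2,\qquad H=m(\Gamma^2+3),\qquad\mu=H^2+2H\Gamma+1.$$

Let $Q$ be the symmetric matrix of the quadratic form

$$F(v)=(Hv_*+v_0)^2+v_*^2+2H\sum_av_a^2-\frac Hm\Big(\sum_av_a\Big)^2.$$

It is positive definite, since $(\sum_av_a)^2\le m\sum_av_a^2$.

Evaluate $F$ at $v=f_*+\sum_a\kappa_a\pi_a(\sigma_a)$. With the nonnegative integers $\gamma_a=M_a^2-\sigma_a^2$, we obtain

$$F(v)=\mu-H\Pi+\Big(\sum_a\kappa_a\gamma_a\Big)^2,\qquad \Pi=2\sum_a(1-\kappa_a)\gamma_a+\frac1m\Big(\sum_a\kappa_a\sigma_a\Big)^2.$$

If a zero sum exists, use it with all $\kappa_a=1$. Then $\Pi=0$ and $F(v)\ge\mu$.

Conversely, suppose $\Pi=0$. Then $\kappa_a=-1$ implies $\sigma_a=\pm M_a$. So the numbers $\kappa_a\sigma_a$ belong to $S_a$ and sum to zero. Hence, if no zero sum exists, we always have $\Pi\ge1/m$ and

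$$F(v)\le\mu-H/m+\Gamma^2=\mu-3.$$

The matrix $B_0=UQU^T$ is positive semidefinite. By the Cauchy–Schwarz inequality,

$$\|B_0\|_{\infty,1}=\max_{z\in\{\pm1\}^n}z^TB_0z=\max_{z\in\{\pm1\}^n}F(U^Tz).$$

By Lemma 4.1, this value is at least $\mu$ if a zero sum exists, and at most $\mu-3$ otherwise.

Apply Lemma 3.1 with $\varepsilon=1/n^2$. It gives a symmetric positive definite $\mathrm{TP}_{n-k}$ matrix $A$ for which $\|A^{-1}\|_{\infty,1}$ differs from $\|B_0\|_{\infty,1}$ by at most $1$. By (1), a zero sum exists if and only if $\mathrm r(A)\le1/(\mu-1)$.

The reduction runs in polynomial time and has $k=m+2$, which proves (a). For (b), first append zero rows to $U$ until $n\ge k^{\lceil1/c\rceil}$. ∎

By part (a), the running time $n^{k-1}L^{O(1)}$ cannot be replaced by $f(k)L^{O(1)}$ with a computable $f$, unless FPT = W[1].

The range in part (b) cannot be lowered to $k\le n^{o(1)}$, unless every problem in NP can be solved in time $2^{\ell^{o(1)}}$ on inputs of size $\ell$. This follows from Corollary 2.6. Since positive definite matrices are P-matrices, part (b) also gives a hard subclass of the kind asked for in [9], and one close to the totally positive matrices.

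### 4.3 General radius matrices

Our last reduction concerns the size of the exponent. An instance of the *weighted clique problem* is a complete $m$-partite graph with parts of size $p$, nonnegative integer edge weights, and an integer $\Omega\ge1$. One asks for a clique of total weight at least $\Omega$. Exhaustive search examines $p^m$ cliques. A polynomial improvement, for polynomially bounded weights, was found only recently by Alman and Vassilevska Williams [1].

**Theorem 4.3.** *There is a polynomial-time algorithm that transforms a weighted clique instance with $m\ge2$ into a nonsingular $\mathrm{TP}_{n-k}$ matrix $A$ of order $n$, a matrix $\Delta>0$ and a number $\delta$, where*

$$k=m+2,\qquad n=m(2p+1)+1.$$

*A clique of weight at least $\Omega$ exists if and only if $\mathrm r(A,\Delta)\le\delta$.*

*Proof.* We first make many sign vectors tie for the optimum, and then break the ties by perturbing the radius matrix.

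Put $N=2p+1$, and form $U$ without zero rows from the sets $S_a=\{-N,-N+2,\dots,N\}$. Then $g_{a,i}=f_a+(2N+2-4i)f_0$. Let $Q$ be the nonsingular symmetric matrix with

$$v^TQw=v_*w_*+v_*w_0+v_0w_*+2\sum_av_aw_a.$$

Put $B_0=UQU^T$, $\Gamma=mN^2$ and $\mu=2\Gamma+1$. For $t\in\{0,\dots,N\}^m$, let $z^t$ be the sign vector with first entry $1$ whose entry $(a,i)$ is $1$ exactly when $i\le t_a$.

Let $z$ be any sign vector and $v=U^Tz$. If block $a$ of $z$ has $t_a$ positive entries, then $v_a=2t_a-N$. The numbers $2N+2-4i$ strictly decrease in $i$. So, by (10), this block contributes at most $N^2-v_a^2$ to $v_0$, with equality exactly when its positive entries are those with $i\le t_a$. Applying this to $-z$ as well gives $|v_0|\le\Gamma-\sum_av_a^2$.

For another sign vector $y$ and $w=U^Ty$, it follows that

$$z^TB_0y=v^TQw\le v_*w_*+2\Gamma-\sum_a(v_a-w_a)^2\le\mu.$$

The value $\mu$ is attained exactly when $y=z=\pm z^t$ for some $t$.

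Let $z=z^t$ and $x=B_0z$. Direct computation gives $x_{a,i}=4(t_a-i)+2$. Hence the vector $d^t=D_zx$ has entries $d^t_{a,i}=|4(t_a-i)+2|$. For $j\in[p]$, define the second difference

$$c_{a,j}=e_{(a,2j-1)}-2e_{(a,2j)}+e_{(a,2j+1)}\in\mathbb R^n.$$

Then $c_{a,j}^Td^t$ equals $4$ if $t_a\in\{2j-1,2j\}$, and $0$ otherwise. In the first case we say that $t$ *selects* vertex $j$ of part $a$. Let $\omega_{ab}(j,l)$ denote the edge weights, and put

$$E=\sum_{a<b}\ \sum_{j,l\in[p]}\omega_{ab}(j,l)\,c_{a,j}c_{b,l}^T.$$

Then $(d^t)^TEd^t=16\,\omega(t)$, where $\omega(t)$ is the weight of the clique selected by $t$. Every clique is selected by some $t$.

For $\eta\ge0$ define

$$\Delta=ee^T+\eta E,\qquad\lambda=\mu+\eta\,\frac{16\Omega-8}{\mu},\qquad\varphi_{y,z}(\eta)=\det(\lambda I-B_0D_y\Delta D_z).$$

We have $\varphi_{y,z}(0)=\mu^{n-1}(\mu-z^TB_0y)$, which is positive unless $y=z=\pm z^t$. In that remaining case $\varphi_{z,z}(0)=0$. With $x=B_0z$ we then have $z^Tx=\mu$, so the adjugate of $\mu I-xz^T$ is $\mu^{n-2}xz^T$. Since $B_0$ is symmetric, differentiation gives

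$$\varphi_{z,z}'(0)=\mu^{n-2}\big(16\Omega-8-x^TD_zED_zx\big)=\mu^{n-2}\big(16\Omega-8-16\,\omega(t)\big).$$

This number is nonzero, and it is negative exactly when $\omega(t)\ge\Omega$.

Apply (∗) to the matrices $\mu(\lambda I-B_0D_y\Delta D_z)$. It provides one rational $\eta>0$ of polynomial size for which every $\varphi_{y,z}(\eta)$ has the sign of its lowest nonzero coefficient. We take $\eta$ small enough that also $\Delta>0$. Then all these determinants are nonzero, and one of them is negative if and only if the required clique exists.

The determinants have a common denominator of polynomial size. Near $B_0$, they are Lipschitz functions of $B_0$ with a common constant of polynomial size. So there is a computable $\varepsilon>0$ of polynomial size such that changing the entries of $B_0$ by at most $\varepsilon$ preserves all their signs.

Let $A$ be given by Lemma 3.1 for this $\varepsilon$, and put $\delta=1/\lambda$. By (3), the clique exists if and only if $\mathrm r(D_sAD_s,\Delta)\le\delta$. Finally, $\mathrm r(D_sAD_s,\Delta)=\mathrm r(A,\Delta)$. ∎

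Suppose that, for a constant $\alpha$, the inequality $\mathrm r(A,\Delta)\le\delta$ could be decided on $\mathrm{TP}_{n-k}$ matrices in time $f(k)\,n^{\alpha k}L^{O(1)}$. Then weighted clique instances of size $\ell$ could be solved in time $f'(m)\,p^{\alpha m}\ell^{O(1)}$. This bounds the exponent from below only relative to the weighted clique problem. We do not claim that $\alpha=1$ is optimal.

**Question 4.4.** Can $\mathrm r(A,\Delta)\le\delta$ be decided on $\mathrm{TP}_{n-k}$ matrices in time $f(k)\,n^{\alpha k}L^{O(1)}$ with some $\alpha<1$?

## 5 Conclusion

The closed formulas for totally positive and inverse nonnegative matrices are the first level of a hierarchy that ends with the formula of Poljak and Rohn. For a nonsingular matrix, a common sign of the minors of the single order $n-k$ reduces the regularity test to $\nu(n,k)$ linear programs, whatever the radius matrix is.

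Requiring all minors of order at most $n-k$ to be positive removes none of these programs. Even with positive definiteness and the all-ones radius matrix, the problem is W[1]-hard in $k$ and NP-hard for $k\le n^c$. Positivity can thus be dropped for any fixed number of the highest orders of minors without losing polynomial solvability. Unless P = NP, it cannot be dropped for the $n^c$ highest orders, for any $c>0$.
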